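# Cross-Entropy Training Solves the Class Assignment Problem by Heat Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier has many more classes than feature dimensions, its class vectors cannot be equidistant, and training must decide which classes become neighbors. The loss does not decide this, since all $K!$ relabelings of a solution have the same loss. Jiang et al. (2023) named this the *assignment problem* and observed that training places similar classes close together. We determine the assignment selected by gradient flow in the unconstrained features model with spherical constraints. The result holds in every feature dimension, when the temperature $\tau$ is small and the number of classes $K$ exceeds a fixed power of $1/\tau$. Each class first collapses to a point. The distribution of these points then follows the heat equation, and every class ends within $O(\tau)$ of the image of its collapse point under one explicit diffeomorphism of the sphere. When $\tau$ is a small negative power of $K$, this assignment persists until time $\exp(K^c)$, at which point the loss is within $\exp(-K^c)$ of its global minimum. In particular, one-hot training preserves the similarity structure of the classes up to bounded distortion.

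## 1 Introduction

Late in training, the last layer of a deep classifier takes a simple form known as *Neural Collapse* (Papyan et al., 2020). The features of each class merge, they align with the classifier weight of that class, and the weights form a regular simplex. A simplex treats all pairs of classes alike, so it keeps no record of which classes are similar.

A simplex with $K$ vertices needs feature dimension $d\ge K-1$. For larger $K$, Jiang et al. (2023) proposed *Generalized Neural Collapse* ($\mathcal{GNC}$) and separated two questions:

- **Arrangement.** Which set of $K$ points on the sphere do the weights form?
- **Assignment.** Which class receives which point?

They studied the first question through the minimizers of the loss, which led them to Softmax Codes. Their evidence on the second was experimental: for instance, Cat and Dog became neighbors in every trial. The assignment is what carries semantic information in a collapsed representation. It cannot be read off from the minimizers, because the loss is invariant under relabeling the classes. One has to follow each class from initialization until the loss has been minimized.

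**Contributions.** We do this for the model of Jiang et al., with the classifier and the features trained jointly.

- **An explicit assignment.** Class $k$ ends within $O(\tau)$ of $T(m_k)$. Here $m_k$ is the point to which the class would collapse in isolation, and $T$ is the map that the heat equation induces from the distribution of the $m_k$ to the uniform distribution (Theorem 3.2). This holds for every class. The initial distribution may be far from uniform, and the classes need not be collapsed initially.
- **Global convergence and persistence.** The same trajectory approaches the global minimum of the loss at rate $1/t$. It attains variability collapse and self-duality at rate $t^{-1/2}$. These bounds and the assignment remain valid for a time that is exponential in a power of $K$.
- **Preservation of similarity.** Training is bi-Lipschitz on the collapse points, up to an additive $O(\tau)$. From a collapsed start, it is bi-Lipschitz at all scales (Corollary 3.3). We also compute the distortion caused by a randomly initialized classifier (Section 4).

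**Related work.** The arrangement problem has been studied for $K\to\infty$ by Lu & Steinerberger (2022), in a contrastive form by Wang & Isola (2020), and for $d+2\le K\le2d$ by Alcala et al. (2026). Garrod et al. (2025) analyze cross-entropy dynamics for $d\ge K$ from a Hadamard initialization. Zhao et al. (2026) study semantic geometry that appears transiently before collapse. None of these works identifies the assignment for $K\gg d$.

The map $T$ is the spherical version of a construction of Otto & Villani (2000) and Kim & Milman (2012). The same construction underlies diffusion cartograms (Gastner & Newman, 2004) and the probability flow of diffusion models (Song et al., 2021).

That smoothed repulsion approximates diffusion is the basis of deterministic particle methods (Degond & Mustieles, 1990; Carrillo et al., 2019). Sander et al. (2022) and Bruno et al. (2025) connect it to attention. The latter prove consistency with the heat equation on the sphere, with the inverse temperature growing sufficiently slowly in the number of tokens. Agazzi et al. (2026) prove a uniform-in-time heat limit for a different regularization, and Chizat et al. (2026) prove convergence rates for Riesz-kernel flows. These works do not cover a trainable classifier, which adds a second population of particles, coupled to the features with strength $1/\tau$.

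Our proof uses the scheme of Strang (1964), which pairs a high-order approximate solution with a linear stability estimate. Other borrowed ideas are credited where they appear.

## 2 Class Assignment for a Large Number of Classes

We first describe the training dynamics and then define the assignment that they select.

### 2.1 The model and its training dynamics

Fix $d\ge2$ and the number $n\ge1$ of samples per class. Let $\mathbb S=\mathbb S^{d-1}$, let $\sigma$ be its uniform probability measure, and put $\beta=1/\tau$ and $P_x=I-xx^\top$. Gradients are Riemannian and are viewed as vectors in the ambient space.

In the unconstrained features model (Mixon et al., 2022; Fang et al., 2021), the weights $w_k\in\mathbb S$ and features $h_{k,i}\in\mathbb S$ are free variables, and the loss is
$$
\mathcal L(W,H)=-\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\log\frac{e^{\beta\langle w_k,h_{k,i}\rangle}}{\sum_{j=1}^K e^{\beta\langle w_j,h_{k,i}\rangle}} .
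$$
We study the gradient flow
$$
(\dot W,\dot H)=-nK\,\nabla\mathcal L(W,H), \tag{1}
$$
where the factor $nK$ only fixes the unit of time. The data enter through the initial features, as they do when a pretrained network is fine-tuned.

### 2.2 The heat-flow assignment

The state of one class is $z=(w,h_1,\dots,h_n)\in\mathbb S^{n+1}$. Put $V(z)=\frac12\sum_i|h_i-w|^2$, and write $\bar x=(x,\dots,x)$ for $x\in\mathbb S$.

**Definition 2.1 (Collapse point).** Let $\mathcal B$ be the set of states $z$ from which the flow $\dot z=-\nabla V(z)$ converges to a collapsed state $\bar x$. For such $z$, the *collapse point* is $m(z)=x$.

The set $\mathcal B$ is open and contains every state whose entries lie in an open hemisphere (Appendix A).

**Assumption 2.2 (Initialization).** The initial states $z_1,\dots,z_K$ are independent copies of $Rz^\circ$. The *template* $z^\circ$ has an arbitrary law with compact support in $\mathcal B$. The rotation $R\in SO(d)$ is independent of $z^\circ$ and has a smooth positive density $f$ with respect to Haar probability measure. We write $\pi$ for the law of $Rz^\circ$ and put $m_k=m(z_k)$.

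For a fixed $e_1\in\mathbb S$, the choice $f(R)=p(Re_1)$ gives the class centers $Re_1$ any smooth positive density $p$. The features may be scattered in any fixed cap of angular radius less than $90^\circ$ around the center, with the weight at their normalized mean. Alternatively, the features may sit at the center, with the weight drawn uniformly outside a small cap around its antipode. We call the start *collapsed* if $z^\circ=\bar e_1$.

The collapse points $m_k$ have a smooth density $p_0$, with $\min f\le p_0\le\max f$.

**Definition 2.3 (Heat-flow map).** Let $\theta=n/(n+1)$, and let $p_t$ and $\Phi_t$ solve
$$
\partial_tp_t=\theta\Delta p_t,\qquad \partial_t\Phi_t(x)=-\theta\,\nabla\log p_t(\Phi_t(x)),\qquad \Phi_0(x)=x .
$$
The *heat-flow map* is $T=\lim_{t\to\infty}\Phi_t$.

The spectral gap of $-\theta\Delta$ is at least $1/2$, so every $C^j$ norm of $\log p_t$ is $O(e^{-t/2})$. Hence $\Phi_t$ and $\Phi_t^{-1}$ converge at this rate in every $C^j$. Since $\Phi_t$ pushes $p_0$ to $p_t$, the limit $T$ is a smooth diffeomorphism that pushes $p_0$ to $\sigma$.

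**Interpretation.** The map $T$ expands regions that are crowded with classes and contracts sparse ones, without tearing or folding the sphere. For $d=2$ it is the cumulative distribution function of $p_0$, up to a rotation. For $d\ge3$ there is an infinite-dimensional family of diffeomorphisms from $p_0$ to $\sigma$, and our theorem identifies the one that training selects.

## 3 Theoretical Analysis of the Assignment

We rewrite (1) as a particle system, state the main result, and then derive its geometric consequences. The proofs are in Appendix B.

### 3.1 Preparation: two mean fields

Let $\kappa(x,y)=Z_\beta^{-1}e^{-\beta|x-y|^2/2}$, normalized so that $\int\kappa(x,y)\,d\sigma(y)=1$. Let $\mathcal K$ be the integral operator with kernel $\kappa$.

For a random state $X=(w,h_1,\dots,h_n)$, let $\mu_W$ be the law of $w$ and let $\mu_H$ be the average of the laws of the $h_i$. The *fields* of $X$ are the pair $U[X]=(A,B)$ given by
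$$
q=\mathcal K\mu_W,\qquad A=\log q,\qquad B=\mathcal K(\mu_H/q)-1 .
$$
For any pair of functions $U=(A,B)$, put $\widehat U(z)=\sum_iA(h_i)+nB(w)$. Define
$$
\mathcal E(X)=\beta\,\mathbb EV(X)+n\int A\,d\mu_H,\qquad G(X)=\beta\nabla V(X)+\nabla\widehat{U[X]}(X).
$$
Let $Y_t$ be the state under (1) of a uniformly chosen class. Substitution and differentiation give
$$
\mathcal L=\log(KZ_\beta)+\tfrac1n\mathcal E(Y),\qquad \dot Y=-G(Y),\qquad \tfrac{d}{dt}\mathcal E(Y)=-\mathbb E|G(Y)|^2 . \tag{2}
$$

**Lemma 3.1 (Lower bound on the loss).** Every configuration of $K$ classes satisfies $\mathcal E\ge0$.

Equation (2) suggests the result. The strong force $\beta\nabla V$ collapses each class, which then moves with velocity $-\theta\nabla(A+B)$. If the classes had a smooth density $\rho$, we would have $A\approx\log\rho$ and $B\approx0$, which is the heat flow. The difficulty is that $G$ has Lipschitz constant at least of order $\beta$. A direct Grönwall argument therefore loses a factor $e^{C\beta t}$ or more.

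### 3.2 Main result: training selects the heat-flow assignment

**Theorem 3.2.** Under Assumption 2.2, there are $\gamma,c>0$ with the following property. For every $M\ge1$ there are $C,\tau_0>0$ such that, if
$$
\tau\le\tau_0,\qquad K\ge\tau^{-\gamma M},\qquad t_*=\exp(\tau^{-M}),
$$
then with probability at least $1-CK^{-c}$ the solution of (1) satisfies the following for all $k$ and $i$.

1. **Assignment.** For $0\le t\le t_*$,
$$
|w_k(t)-\Phi_t(m_k)|+|h_{k,i}(t)-\Phi_t(m_k)|\le C\big(\tau+e^{-t/(2\tau)}\big).
$$
In particular, $|w_k(t)-T(m_k)|\le C\tau$ for $2/\tau\le t\le t_*$.
2. **Global optimality and collapse.** For $2/\tau\le t\le t_*$,
$$
\mathcal L(W(t),H(t))-\min\mathcal L\le 1/t,\qquad |h_{k,i}(t)-w_k(t)|\le t^{-1/2}.
$$
3. **Persistence.** During $[2/\tau,t_*]$, each $w_k$ and each $h_{k,i}$ travels a total length of at most $\tau^M$.
4. **All scales.** If the start is collapsed, then for $0\le t\le t_*$ we have $w_k(t)=\Psi_t(m_k)$, where $\Psi_t:\mathbb S\to\mathbb S$ satisfies $\|\Psi_t-\Phi_t\|_{C^1}\le C\tau$.

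For example, take $\tau=K^{-\alpha}$ with a fixed $\alpha\in(0,1/\gamma]$, and $M=1/(\alpha\gamma)$. Then $t_*=\exp(K^{1/\gamma})$, so the assignment is still in place when the excess loss is $\exp(-K^{1/\gamma})$.

### 3.3 Insights on class similarity

Let $\Lambda$ be the larger of the Lipschitz constants of $T$ and $T^{-1}$. It is bounded in terms of $d$ and $f$ alone. The following corollaries hold on the event of Theorem 3.2, for $2/\tau\le t\le t_*$ and small $\tau$.

**Corollary 3.3 (Similar classes stay close, dissimilar classes stay apart).** For all $k,j$,
$$
\Lambda^{-1}|m_k-m_j|-C\tau\le|w_k(t)-w_j(t)|\le\Lambda|m_k-m_j|+C\tau .
$$
If the start is collapsed, then
$$
(2\Lambda)^{-1}|m_k-m_j|\le|w_k(t)-w_j(t)|\le2\Lambda|m_k-m_j| .
$$
If in addition $d=2$, the weights have exactly the cyclic order of the initial features.

The assignment can also be expressed as a permutation of a fixed code.

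**Corollary 3.4 (Assignment to a code).** Let $u_1,\dots,u_K\in\mathbb S$ have an empirical measure at 2-Wasserstein distance $\delta$ from $\sigma$. Let the permutation $\varpi$ minimize $\sum_k|w_k(t)-u_{\varpi(k)}|^2$. Then the root mean squares over $k$ of $|w_k(t)-u_{\varpi(k)}|$ and of $|u_{\varpi(k)}-T(m_k)|$ are both at most $\delta+C\tau$.

Solutions of the Tammes problem have $\delta\to0$ as $K\to\infty$ (Borodachov et al., 2007). Jiang et al. prove that these are the Softmax Codes for $d=2$, and conjecture the same for every $d$.

## 4 Implications for Classifier Initialization and Fine-tuning

Kumar et al. (2022) showed that fine-tuning with a random classifier can distort pretrained features. Jiang et al. obtained better out-of-distribution accuracy by tying the classifier to the class means. Theorem 3.2 quantifies the effect of the initial classifier when there are many classes.

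**Corollary 4.1.** In the setting of Section 3.3, suppose that all features of class $k$ start at $a_k$, and that $w_k$ starts at angle $\vartheta_k$ from $a_k$. Then $m_k$ is the point at angle $\vartheta_k/(n+1)$ from $a_k$ on the geodesic toward $w_k(0)$. With $r_k=2\sin\frac{\vartheta_k}{2(n+1)}$,
$$
\Lambda^{-1}r_k-C\tau\le|w_k(t)-T(a_k)|\le\Lambda r_k+C\tau .
$$

With class-mean initialization, the trained representation is therefore a deterministic, invertible function of the pretrained one, up to $O(\tau)$. A random classifier adds noise of order $1/n$, which training does not remove before time $t_*$. This noise is small when there are many samples per class, in line with the stability of the assignment across trials reported by Jiang et al. It is of order one when $n=1$, as in retrieval and instance discrimination.

## 5 Conclusion

For a large number of classes, cross-entropy gradient flow assigns classes to weights by the heat-flow map, and it keeps this assignment while the excess loss becomes exponentially small.

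The theorem concerns unconstrained features and does not address test accuracy. It requires $K\ge\tau^{-\gamma}$, with an exponent that depends on $d$, $n$ and the initialization. It therefore does not cover growing $d$, or the limit $\tau\to0$ at fixed $K$ in which Softmax Codes are exactly optimal. Indeed, Corollary 3.3 shows that irregular nearest-neighbor spacings of a collapsed start survive up to time $t_*$. We make no claim about later times.

## References

- A. Agazzi, G. Bruno, F. Pasqualotto, P. Rigollet. Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837, 2026.
- J. Alcala, R. Andreeva, V. Kobzar, D. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
- D. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 1974.
- S. Borodachov, D. Hardin, E. Saff. Asymptotics of best-packing on rectifiable sets. *Proc. AMS*, 2007.
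- G. Bruno, F. Pasqualotto, A. Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. *NeurIPS*, 2025.
- J. Carrillo, K. Craig, F. Patacchini. A blob method for diffusion. *Calc. Var. PDE*, 2019.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- P. Degond, F.-J. Mustieles. A deterministic approximation of diffusion equations using particles. *SIAM J. Sci. Stat. Comput.*, 1990.
- K. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 1983.
- C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model. *PNAS*, 2021.
- C. Garrod, J. Keating, C. Thrampoulidis. Diagonalizing the softmax. arXiv:2512.04006, 2025.
- M. Gastner, M. Newman. Diffusion-based method for producing density-equalizing maps. *PNAS*, 2004.
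- J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023.
- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. *ICLR*, 2022.
- J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.*, 2022.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. *Sampl. Theory Signal Process. Data Anal.*, 2022.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- V. Papyan, X. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
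- M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers. *AISTATS*, 2022.
- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- G. Strang. Accurate partial difference methods II. *Numer. Math.*, 1964.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- Y. Zhao, I. Papadimitriou, C. Thrampoulidis. Structure before collapse. arXiv:2606.26749, 2026.

# Appendix

## A Organization and Basic Facts

Section B.1 proves Lemma 3.1. Sections B.2 and B.3 construct an approximate solution with a continuum of classes, and Section B.4 proves that it is stable. Section B.5 gives the estimates for long times. Sections B.6 and B.7 complete the proofs.

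Throughout, $\tau$ is small, and constants are independent of $\tau$, $K$ and $t$. We write $a\lesssim b$ for $a\le Cb$. **Exponents written as $\beta^C$ or $L^C$ depend only on $d$.** For random vectors, $\langle\cdot,\cdot\rangle_{\mathbb E}$ and $\|\cdot\|$ are the $L^2$ inner product and norm. For functions on $\mathbb S$, $\|\cdot\|_2$ is the norm of $L^2(\sigma)$, and $\nabla^j$ denotes $j$-fold derivatives along infinitesimal rotations.

**The collapse point.** With $y_i=h_i-w$,
$$
\nabla_{h_i}V=-P_{h_i}w=y_i-\tfrac12|y_i|^2h_i,\qquad \nabla_wV=-\sum_iP_wh_i=-\sum_i\big(y_i+\tfrac12|y_i|^2w\big). \tag{A.1}
$$
The collapsed states form a compact manifold of minima of $V$, with positive definite Hessian in the normal directions. The basin of such a manifold is open and its limit map is smooth (Falconer, 1983). Thus $m$ is smooth on $\mathcal B$, commutes with rotations, and satisfies $Dm\,\nabla V=0$. Differentiating this identity and the identity $m(\bar x)=x$ shows that $Dm(\bar x)$ averages the $n+1$ components of a tangent vector.

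Suppose that all entries of $z$ have positive inner product with some vector. The smallest of these inner products does not decrease along $\dot z=-\nabla V$. Since equilibria satisfy $h_i=\pm w$, it follows that $z\in\mathcal B$.

Unit vectors satisfy $\langle x',x'-x\rangle=\frac12|x'-x|^2$. So for states $z,z'$ with $z'-z=v=(a,b_1,\dots,b_n)$, (A.1) gives
$$
\langle\nabla V(z')-\nabla V(z),v\rangle\ge\sum_i|a-b_i|^2-\tfrac12\big(V(z)+V(z')\big)|v|^2 . \tag{A.2}
$$

**Lemma A.1 (The kernel).** Let $\tilde\kappa$ and $\tilde{\mathcal K}$ be the kernel and operator with $\beta/4$ in place of $\beta$.

- (a) If $|x'-x|\le\sqrt\tau$, then $|x-y|^{r}\,|\nabla_{x'}^j\nabla_y^{j'}\kappa(x',y)|\lesssim\beta^{(j+j'-r)/2}\,\tilde\kappa(x,y)$ for all $j,j',r\ge0$.
- (b) $\|\mathcal K\phi\|_{C^j}\lesssim\|\phi\|_{C^j}$ and $\|\mathcal K\phi-\phi\|_{C^j}\lesssim\tau\|\phi-1\|_{C^{j+2}}$.
- (c) Let $c_\ell$ and $\lambda_\ell=\ell(\ell+d-2)$ be the eigenvalues of $\mathcal K$ and $-\Delta$ on harmonics of degree $\ell$. Then $c_0=1$, $c_\ell>0$, $c_\ell(\tau\lambda_\ell)^j\le C_j$, and
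$$
c_\ell(1+\tau\lambda_\ell)\le 3/2 . \tag{A.3}
$$
- (d) For $L\ge10\beta$ and any probability measure $\mu$, $\ \|\mathcal K\mu-1\|_{C^3}\le L^C\big(\|\mathcal K\mu-1\|_2+e^{-L}\big)$.

*Proof.* Part (a) follows by differentiating the Gaussian, since $Z_\beta\asymp\tau^{(d-1)/2}$. Part (b) follows from Taylor's formula and the fact that $\mathcal K$ commutes with rotations.

For (c), part (a) shows that $(\tau\Delta)^j\mathcal K$ is uniformly bounded on $L^2$. This gives $c_\ell(\tau\lambda_\ell)^j\le C_j$, and hence (A.3) when $\tau\lambda_\ell$ exceeds a large constant. The Funk–Hecke formula gives $c_\ell=I_{\ell+d/2-1}(\beta)/I_{d/2-1}(\beta)>0$. For $\nu\ge0$, Amos (1974) proved
$$
\frac{I_{\nu+1}(\beta)}{I_\nu(\beta)}\le\frac{\beta}{\nu+\frac12+\sqrt{\beta^2+(\nu+\frac12)^2}}=e^{-\operatorname{arsinh}(\tau(\nu+1/2))}.
$$
Now $\sum_{j<\ell}(j+\frac{d-1}2)=\lambda_\ell/2$. So for bounded $\tau\lambda_\ell$ we get $c_\ell\le e^{-(1-o(1))\tau\lambda_\ell/2}$. Since $\max_{s\ge0}(1+s)e^{-s/2}=2/\sqrt e<3/2$, (A.3) follows.

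For (d), write $\kappa=(e^{-\beta}/Z_\beta)\sum_j(\beta\langle x,y\rangle)^j/j!$. The prefactor is at most $1$ by Jensen's inequality. The terms with $j>L$ have total $C^3$ norm $\lesssim\sum_{j>L}j^3(e/10)^j\lesssim e^{-L}$. A polynomial $P$ of degree at most $L$ satisfies $\|P\|_{C^3}\le L^C\|P\|_2$ by Sobolev embedding. ∎

Call $g:SO(d)\to\mathbb S$ a *uniform submersion* if its derivatives of each order are bounded and the $d-1$ singular values of $Dg$ are bounded below. For a function $\phi$ on $SO(d)$, let $g_*\phi$ be the density of the image of $\phi f\,dR$ under $g$.

**Lemma A.2 (Densities).** A uniform submersion satisfies $\|g_*\phi\|_{C^j}\lesssim\|\phi\|_{C^j}$. If $g$ and $\phi$ depend smoothly on a parameter $\alpha$, then
$$
\partial_\alpha(g_*\phi)=g_*(\partial_\alpha\phi)-\operatorname{div}g_*(\phi\,\partial_\alpha g).
$$

*Proof.* The implicit function theorem gives charts of uniform size in which $g$ is a projection. In these charts $g_*$ is integration over the remaining variables against a smooth weight. The formula follows by testing against a smooth function. ∎

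## B Theoretical Proofs

### B.1 Proof of Lemma 3.1

Fix $i$ and write $h_k=h_{k,i}$. It suffices to show that
$$
\frac1K\sum_k\log\sum_j\frac{e^{\beta\langle w_j-w_k,h_k\rangle}}{KZ_\beta}\ge0 .
$$
If $\langle w_k,h_k\rangle<0$, reflecting $h_k$ in $w_k^\perp$ increases none of the exponents. So we may write
$$
w_k=\cos\vartheta_k\,u_k+\sin\vartheta_k\,v_k,\qquad h_k=\cos\vartheta_k\,u_k-\sin\vartheta_k\,v_k,
$$
with $u_k,v_k$ orthonormal and $\vartheta_k$ between $0^\circ$ and $45^\circ$. This is a spherical form of the change of variables of Minty (1962). On this range the sine varies at least as fast as the cosine, so
$$
\langle w_k-w_j,h_k-h_j\rangle\le(\cos\vartheta_k-\cos\vartheta_j)^2+|u_k-u_j|^2-(\sin\vartheta_k-\sin\vartheta_j)^2\le|u_k-u_j|^2 .
$$
A symmetric matrix with positive entries has a symmetric diagonal scaling that is stochastic (Sinkhorn, 1964). Choose $g_k>0$ so that $Q_{kj}=g_kg_j\kappa(u_k,u_j)/K$ is stochastic. By Jensen's inequality with weights $Q_{kj}$ and the symmetry of $Q$, the quantity in question is at least
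$$
\frac1K\sum_{k,j}Q_{kj}\Big(\tfrac\beta2|u_k-u_j|^2-\tfrac\beta2\langle w_k-w_j,h_k-h_j\rangle-\log(g_kg_j)\Big)\ge-\frac2K\sum_k\log g_k .
$$
The kernel $\kappa-1$ is positive semidefinite by Lemma A.1(c). Hence $1=K^{-1}\sum_{k,j}Q_{kj}\ge(K^{-1}\sum_kg_k)^2$, and so $\sum_k\log g_k\le0$. ∎

### B.2 One class in prescribed fields

Put $U^*_t=(\log p_t,0)$ and
$$
\chi(t)=\tau e^{-t/4}+e^{-\beta t/2},\qquad\psi(t)=\sqrt\tau\,e^{-t/4}+e^{-\beta t/2}.
$$
In Sections B.2 and B.3, $\phi=O(\omega(t))$ means that $\|\phi_t\|_{C^j}\le C_j\omega(t)$ for **every** $j$. Derivatives are taken in $x\in\mathbb S$ or in $R\in SO(d)$, and bounds are uniform in the template $z^\circ$.

Given any fields $U_t=(A_t,B_t)$, continuous in $t$, consider
$$
\dot X=-\beta\nabla V(X)-\nabla\widehat{U_t}(X),\qquad X_0=Rz^\circ . \tag{B.1}
$$
Write $x_t=m(X_t)$, and let $y_t=(h_i-w)_{i\le n}$ be the vector of differences of $X_t$.

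**Lemma B.1.**

(a) Suppose that, on an interval starting at $0$, we have $\sup_t\|U_t\|_{C^{j+2}}\lesssim1$ and $\int\|U_t-U_t^*\|_{C^{j+2}}\,dt\lesssim\tau$. Then $X_t\in\mathcal B$ on this interval and, as functions of $R$,
$$
\|x_t-\Phi_t(x_0)\|_{C^j}\lesssim\tau,\qquad\|X_t-\bar x_t\|_{C^j}\lesssim\hat y(t):=e^{-\beta t/2}+\int_0^te^{-\beta(t-t')/2}\|U_{t'}\|_{C^{j+2}}\,dt' .
$$
In particular, $U=U^*+O(\chi)$ implies $X-\bar x=O(\chi)$.

(b) Suppose that $U^0$ and $U^1$ both equal $U^*+O(\chi)$, and that $U^1-U^0=O(\epsilon\psi)$. For $U=(1-\alpha)U^0+\alpha U^1$ with $\alpha\in[0,1]$,
$$
\partial_\alpha X=O(\epsilon\sqrt\tau),\qquad\partial_\alpha(X-\bar x)=O(\epsilon\sqrt\tau\,\chi).
$$

*Proof.* Let $\varphi_s$ be the flow of $-\nabla V$. In the time variable $\beta t$, equation (B.1) is a perturbation of this flow of size $\tau$. So for any fixed $s$,
$$
\|X_t-R\varphi_{\beta t}(z^\circ)\|_{C^j}\lesssim\tau\qquad(0\le t\le s\tau). \tag{B.2}
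$$
In the setting of (b), we also have $\partial_\alpha X=O(\epsilon\tau)$ on this interval. This proves both parts there.

The map $z\mapsto(m(z),y)$ embeds a neighborhood of the collapsed states. Hence, for $|y|\le r_0$ with $r_0$ small, $X$ is a smooth function of $(x,y)$ that equals $\bar x$ at $y=0$. It therefore suffices to estimate $y$ in place of $X-\bar x$. By (A.1) and $Dm\,\nabla V=0$,
$$
\dot x=-Dm(X)\nabla\widehat U(X),\qquad \dot y_i=-\beta\Big(y_i+\sum_{i'}y_{i'}\Big)+\beta\,Q_i(X)[y,y]-\nabla A(h_i)+n\nabla B(w), \tag{B.3}
$$
where the $Q_i$ are quadratic forms with smooth coefficients.

Fix $s_0$ so that $\varphi_{s_0}$ takes all templates into $\{|y|\le r_0/2\}$. For small $r_0$ we have $\frac d{dt}|y|\le-\frac34\beta|y|+C\|U\|_{C^1}$ while $|y|\le r_0$. Thus $|y|\le r_0$ and $|y|\lesssim\hat y$ for all $t\ge s_0\tau$.

We bound the derivatives by induction on their order. Let $\xi$ and $\zeta$ be derivatives in $R$ of $x$ and $y$, of order at most $j$, and suppose that lower orders are bounded by $C$ and $C\hat y$. Differentiating (B.3) gives
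$$
\tfrac d{dt}|\xi|\le C\|U\|_{C^{j+2}}(1+|\xi|+|\zeta|),\qquad\tfrac d{dt}|\zeta|\le-\tfrac34\beta|\zeta|+C\big(\beta\hat y^2+\|U\|_{C^{j+2}}\big)(1+|\xi|).
$$
The terms linear in $\zeta$ are absorbed for a choice of $r_0$ and $\tau$ that does not depend on the order.

Since $\hat y\lesssim1$ and $\hat y(t')\le e^{\beta(t-t')/2}\hat y(t)$ for $t'\le t$, the second inequality gives $|\zeta(t)|\lesssim\hat y(t)(1+\sup_{[0,t]}|\xi|)$. Since $\int\|U\|_{C^{j+2}}\lesssim1$, the first then gives $|\xi|\lesssim1$. This completes the induction.

At $y=0$, the equation for $x$ reads $\dot x=-\theta\nabla(A+B)(x)$. So $\dot x+\theta\nabla\log p_t(x)$ has $C^j$ norm $\lesssim\|U-U^*\|_{C^{j+2}}+e^{-t/2}\hat y$. The integral of this bound is $\lesssim\tau$, and Grönwall's inequality completes (a).

For (b), run the same induction with one additional derivative $\partial_\alpha$ in $\xi$ and $\zeta$. Using $e^{-t/4}\le\beta\chi$ and $\psi\le\sqrt\tau\,\beta\chi$, we obtain
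$$
\tfrac d{dt}|\xi|\le Ce^{-t/4}\big(\epsilon\sqrt\tau+|\xi|+|\zeta|\big)+C\epsilon\psi,\qquad\tfrac d{dt}|\zeta|\le-\tfrac34\beta|\zeta|+C\beta\chi\big(\epsilon\sqrt\tau+|\xi|\big).
$$
Since $\int_0^\infty\psi\lesssim\sqrt\tau$, these give $|\xi|\lesssim\epsilon\sqrt\tau$ and $|\zeta|\lesssim\epsilon\sqrt\tau\,\chi$. ∎

### B.3 An approximate solution of arbitrary order

**Proposition B.2.** For every integer $N\ge2$ there are fields $U=U^*+O(\chi)$ on $[0,\infty)$ such that the solution of (B.1) with $X_0\sim\pi$ satisfies
$$
U[X_t]=U_t+O(\tau^N).
$$
Moreover, the laws $\mu_W,\mu_H$ of $X_t$ have densities $\rho_W,\rho_H$, both equal to $p_t+O(\chi+\tau^N)$, and
$$
\tfrac12\min f\le\rho_W,\rho_H\le2\max f . \tag{B.4}
$$

*Proof.* **Step 1: densities generated by given fields.** Let $U=U^*+O(\chi)$, and take a large constant $s_1$.

For $t\ge s_1\tau$, Lemma B.1(a) shows that $x_t$, the components of $X_t$, and their normalized convex combinations are $C^1$-close to $R\mapsto\Phi_t(R\,m(z^\circ))$. For $t\le s_1\tau$, (B.2) shows that $x_t$ and each component are within $O(\tau)$ of a map $R\mapsto Rv$ with $v\in\mathbb S$. All these maps are therefore uniform submersions. We apply Lemma A.2 to them and average over $z^\circ$.

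Let $\rho^U=p+O(\tau)$ be the density of $x_t$, and put $\delta_W=\rho_W-\rho^U$ and $\delta_H=\rho_H-\rho^U$. For $t\ge s_1\tau$, integrate the formula of Lemma A.2 along the normalized segment from $x_t$ to a component of $X_t$. This gives $\delta_W,\delta_H=O(\chi)$. The same bound is trivial for $t\le s_1\tau$, where $\chi\gtrsim1$.

The densities of the comparison maps above lie in $[\min f,\max f]$. So (B.4) holds for large $s_1$ and small $\tau$.

Let $J$ be the average over $z^\circ$ of $-(x_t)_*\big(\dot x+\theta\nabla(A+B)(x)\big)$. The expression in parentheses is linear in $U$ and vanishes at $X=\bar x$. Hence
$$
\partial_t\rho^U=\theta\operatorname{div}\big(\rho^U\nabla(A+B)\big)+\operatorname{div}J,\qquad J=O(\chi). \tag{B.5}
$$
In the setting of Lemma B.1(b), differentiating these formulas by Lemma A.2 gives
$$
\partial_\alpha\delta_W,\ \partial_\alpha\delta_H=O(\epsilon\sqrt\tau\,\chi),\qquad\partial_\alpha J=O(\epsilon\chi). \tag{B.6}
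$$

**Step 2: an iteration.** Call a pair $(\rho,U)$ *admissible* if $\rho=p+O(\tau e^{-t/4})$ and $U=U^*+O(\chi)$. For such a pair, compute $\delta_W,\delta_H,J$ from $U$, and set
$$
\tilde q=\mathcal K(\rho+\delta_W),\qquad r=\log\Big(1+\frac{\tilde q-\rho}\rho\Big),\qquad B'=\mathcal K\Big(\frac{\rho+\delta_H-\tilde q}{\tilde q}\Big).
$$
The function $\tilde q$ is bounded below, because $\rho+\delta_W=\rho_W+O(\tau)$. By Lemma A.1(b), the functions $\tilde q-\rho$, $r$ and $B'$ are $O(\chi)$. Define a new pair by
$$
\partial_t\rho'=\theta\Delta\rho'+\operatorname{div}\big(\theta\rho\nabla(r+B')+J\big),\qquad\rho'_0=p_0,\qquad U'=(\log\rho'+r,\ B').
$$
The source has mean zero and is $O(\chi)$. Since $\int_0^te^{-(t-t')/2}\chi(t')\,dt'\lesssim\tau e^{-t/4}$, Duhamel's formula shows that $(\rho',U')$ is admissible.

Call two admissible pairs *$\epsilon$-close* if their first entries differ by $O(\epsilon\sqrt\tau e^{-t/4})$ and their second entries by $O(\epsilon\psi)$. Any two admissible pairs are $1$-close.

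For $\epsilon$-close pairs, (B.6) and Lemma A.1(b) show that the corresponding functions $\tilde q-\rho$, $r$ and $B'$ differ by $O(\epsilon\sqrt\tau\chi)$. The sources differ by $O(\epsilon\chi)$. So the functions $\rho'$ differ by $O(\epsilon\tau e^{-t/4})$, and the fields $U'$ by $O(\epsilon\sqrt\tau\psi)$. Thus the new pairs are $\epsilon\sqrt\tau$-close.

**Step 3: conclusion.** Start from $(p,U^*)$ and iterate $2N$ times. This gives an admissible pair $(\rho,U)$ that is $\tau^N$-close to its successor $(\rho',U')$. Since $\Delta\rho'=\operatorname{div}(\rho'\nabla\log\rho')$,
$$
\partial_t\rho'=\theta\operatorname{div}\big(\rho'\nabla(A+B)\big)+\operatorname{div}J+O(\tau^Ne^{-t/4}).
$$
Subtract (B.5). Then $\rho'-\rho^U$ solves a continuity equation with zero initial value, velocity $O(e^{-t/4})$ and source $O(\tau^Ne^{-t/4})$. Integration along characteristics shows that it is $O(\tau^N)$.

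Hence $\rho_W=\rho+\delta_W+O(\tau^N)$, and likewise for $\rho_H$. This proves the claim about the densities. It also gives
$$
U[X]=(\log\rho+r,\ B')+O(\tau^N)=U'+O(\tau^N)=U+O(\tau^N).\qquad∎
$$

### B.4 Stability

The next lemma removes the factor $\beta$ from the growth rate of perturbations once the classes have collapsed.

**Lemma B.3.** There is $\gamma_0=\gamma_0(d)$ with the following property. Let $X=(w,h_1,\dots,h_n)$ satisfy (B.4). Let $Y$ be a random state on the same probability space, and suppose that $v=Y-X$ has $\|v\|\le\tau^{\gamma_0}$.

(a) We have $\langle G(Y)-G(X),v\rangle_{\mathbb E}\ge-C_1\beta\|v\|^2$, where $C_1$ depends only on $d$, $n$ and $f$.

(b) Suppose also that, for some $\omega$ with $\tau\le\omega\lesssim1$,
$$
\|\rho_W-1\|_{C^3}+\|\rho_H-1\|_{C^3}\le\omega,\qquad|\rho_W-\rho_H|\lesssim\tau,\qquad|h_i-w|\le\tau\omega,\qquad V(Y)\lesssim\tau^2 .
$$
Then $\langle G(Y)-G(X),v\rangle_{\mathbb E}\ge-C\omega\|v\|^2$.

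*Proof.* Write $v=(a,b_1,\dots,b_n)$ and $q=\mathcal K\rho_W$. Define a distribution $\nu$ by
$$
\nu(\phi)=\mathbb E\langle a,\nabla\phi(w)\rangle=\int\langle\tilde a,\nabla\phi\rangle\,d\sigma,\qquad\tilde a(x)=\rho_W(x)\,\mathbb E[a\mid w=x].
$$
Then $\|\tilde a\|_2\lesssim\|v\|$. Put $u=\mathcal K\nu/q$. By Taylor's formula, up to errors $\beta^C\|v\|^2$ in $C^2$, the two components of $U[Y]-U[X]$ are
$$
u\qquad\text{and}\qquad\frac1n\sum_i\mathbb E\Big[\Big\langle b_i,\nabla_{h_i}\frac{\kappa(\cdot,h_i)}{q(h_i)}\Big\rangle-\frac{\kappa(\cdot,h_i)}{q(h_i)}u(h_i)\Big].
$$
Both have $C^2$ norm at most $\beta^C\|v\|$. Applying $\nu$ to the second replaces $\kappa(\cdot,h_i)/q(h_i)$ by $u(h_i)$. Together with (A.2), this gives
$$
\langle G(Y)-G(X),v\rangle_{\mathbb E}\ge\mathcal Q-C\Big(\|U[X]\|_{C^2}+\beta\sup\big(V(X)+V(Y)\big)+\beta^C\|v\|\Big)\|v\|^2, \tag{B.7}
$$
where
$$
\mathcal Q=\sum_i\mathbb E\big[\beta|a-b_i|^2+2\langle b_i,\nabla u(h_i)\rangle-u(h_i)^2\big].
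$$
Choose $\gamma_0$ so that $\beta^C\|v\|\le\tau$. By Lemma A.1(a) and (B.4), we have $\|U[X]\|_{C^2}\lesssim\beta$ and
$$
|\nabla^ju(x')|\lesssim\beta^{(j+1)/2}\,\tilde{\mathcal K}|\tilde a|(x)\qquad(|x'-x|\le\sqrt\tau). \tag{B.8}
$$
Since $\tilde{\mathcal K}$ is a contraction on $L^2$, we get $\mathcal Q\ge-C\beta\|v\|^2$. This proves (a).

In case (b), Lemma A.1(b) shows that the bracket in (B.7) is $\lesssim\omega$. It remains to bound $\mathcal Q$. Completing the square in $b_i-a$ gives
$$
\frac{\mathcal Q}n\ge2\nu(u)-\int\big(u^2\rho_H+\tau|\nabla u|^2\rho_W\big)d\sigma-2\|v\|\max_i\|\nabla u(h_i)-\nabla u(w)\| . \tag{B.9}
$$
Put $\phi=q^{-1/2}$, so that $\|\nabla\phi\|_{C^2}\lesssim\omega$. Let $g=\phi\nu$, with harmonic components $g_\ell$, and set $\Gamma^2=g(\mathcal Kg)=\sum_\ell c_\ell\|g_\ell\|_2^2$. We compare each term of (B.9) with $\Gamma^2$.

*First term.* As in the IMS localization formula for Schrödinger operators, symmetry gives
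$$
\nu(u)=\nu(\phi^2\mathcal K\nu)=\Gamma^2+\tfrac12(\nu\otimes\nu)\big[(\phi(x)-\phi(y))^2\kappa(x,y)\big].
$$
By Lemma A.1(a), the mixed derivative $\nabla_x\nabla_y$ of the bracket is $\lesssim\omega^2\tilde\kappa$. Hence $\nu(u)\ge\Gamma^2-C\omega^2\|v\|^2$.

*Second term.* Write $u=\phi\,\mathcal Kg+u_1$, where
$$
u_1(x)=\phi(x)\,\nu\big[(\phi(x)-\phi(\cdot))\kappa(x,\cdot)\big].
$$
For $j\le2$, Lemma A.1(a) gives $\|\nabla^ju_1\|_2\lesssim\omega\beta^{j/2}\|v\|$, and Lemma A.1(c) gives $\|\nabla^j\mathcal Kg\|_2\lesssim\beta^{j/2}\Gamma$. By (A.3),
$$
\|\mathcal Kg\|_2^2+\tau\|\nabla\mathcal Kg\|_2^2\le\tfrac32\Gamma^2 .
$$
Both $\phi^2\rho_W$ and $\phi^2\rho_H$ are within $C\tau$ of $1$. By Young's inequality, the integral in (B.9) is therefore at most $\frac74\Gamma^2+C\omega^2\|v\|^2$.

*Third term.* Expand $\nabla u$ to first order at $w$, and bound the remainder by (B.8):
$$
\|\nabla u(h_i)-\nabla u(w)\|\lesssim\tau\omega\big(\|\nabla u\|_2+\|\nabla^2u\|_2\big)+(\tau\omega)^2\beta^2\|v\|\lesssim\omega(\Gamma+\|v\|).
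$$

Altogether, $\mathcal Q/n\ge\frac14\Gamma^2-C\omega\|v\|(\Gamma+\|v\|)\ge-C\omega\|v\|^2$. ∎

### B.5 Estimates near the uniform distribution

The next lemma does not require densities, so it applies directly to the system of $K$ classes.

**Lemma B.4.** There is $\gamma_1=\gamma_1(d)\ge1$ with the following property. Let $Y=(w,h_1,\dots,h_n)$ be a random state with $|h_i-w|\le1$ for all $i$. Let $\xi\sim\sigma$ be defined on the same probability space, and put
$$
\varepsilon=\|Y-\bar\xi\|,\qquad D=\|G(Y)\|,\qquad F=\|U[Y]\|_{C^3}.
$$
If $L\ge10\beta$ and $\varepsilon\le L^{-\gamma_1}$, then:

- (a) $F+D\le\beta^{\gamma_1}\varepsilon$;
- (b) $\langle G(Y),Y-\bar\xi\rangle_{\mathbb E}\ge2\mathcal E(Y)-\big(\beta\sup V(Y)+\beta^{\gamma_1}F\big)\varepsilon^2$;
- (c) $F\le L^{\gamma_1}(D+e^{-L})$.

*Proof.* We take $\gamma_1$ larger than all the exponents below. Replacing $\mu_W$ or $\mu_H$ by $\sigma$ changes the integral of a function by at most $\varepsilon$ times its Lipschitz constant. Hence $F\le\beta^C\varepsilon\le1$, and $q$ is close to $1$. Also $D\lesssim\beta\varepsilon+F$. This proves (a).

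For (b), inequality (A.2) and Taylor's formula show that the left side is at least
$$
2\beta\,\mathbb EV(Y)+n\Big[\int A\,d(\mu_H-\sigma)+\int B\,d(\mu_W-\sigma)\Big]-\big(\beta\sup V(Y)+CF\big)\varepsilon^2 .
$$
The definitions of the fields give $\int B\,d\mu_W=0$, $\int B\,d\sigma=\int(e^{-A}-1)\,d\mu_H$ and $\int e^A\,d\sigma=1$. So the square bracket equals
$$
2\int A\,d\mu_H-\int(e^{-A}-1+A)\,d\mu_H+\int(e^A-1-A)\,d\sigma .
$$
The last two integrals differ by at most $C(F^3+\varepsilon F^2)\le\beta^CF\varepsilon^2$. This proves (b).

For (c), write $\approx$ for equality up to an error of $C^3$ norm at most $\beta^C(D+\varepsilon F)$. We have
$$
B=(e^A-1)+\mathcal K\big((e^{-A}-1)\mu_H\big)+\mathcal K(\mu_H-\mu_W).
$$
The first two terms are $\approx A-\mathcal KA$.

For the third, let $G_i$ be the component of $G(Y)$ belonging to $h_i$. Then
$$
P_{h_i}(h_i-w)=\tau\big(G_i-\nabla A(h_i)\big).
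$$
The left side has length at least $\frac12|h_i-w|$. Since also $\|h_i-w\|\le2\varepsilon$, we get $\|h_i-w\|^2\lesssim\varepsilon(D+F)$. Expanding $\kappa(x,w)$ around $h_i$ now gives
$$
\mathcal K(\mu_H-\mu_W)(x)\approx-\tau\int\langle\nabla_y\kappa(x,y),\nabla A(y)\rangle\,d\mu_H(y)\approx\tau\,\mathcal K\Delta A(x).
$$
Therefore
$$
A+B\approx\big(2-(1-\tau\Delta)\mathcal K\big)A . \tag{B.10}
$$
By (A.3), all eigenvalues of the operator on the right are at least $1/2$.

Take the wedge product of each component of $Y$ with the corresponding component of $G(Y)$, and sum. By (A.1), the terms from $\nabla V$ cancel, leaving
$$
\sum_i\big(h_i\wedge\nabla A(h_i)+w\wedge\nabla B(w)\big).
$$
Replacing $h_i$ and $w$ by $\xi$ shows that $\|\nabla(A+B)\|_2\lesssim D+\varepsilon F$. By (B.10) and the Poincaré inequality,
$$
\|q-1\|_2\lesssim\|\nabla A\|_2\le\beta^C(D+\varepsilon F).
$$
Lemma A.1(d) now bounds $\|A\|_{C^3}$, and (B.10) then bounds $\|B\|_{C^3}$. We obtain $F\le L^C(D+\varepsilon F+e^{-L})$, and the term $\varepsilon F$ can be absorbed. ∎

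### B.6 Proof of Theorem 3.2

**Step 0: sampling.** Let $\eta$ be the 2-Wasserstein distance between $\pi$ and the empirical measure of $z_1,\dots,z_K$. Put $d'=(n+1)(d-1)$. Partition $\mathbb S^{n+1}$ into at most $C\delta^{-d'}$ cells of diameter at most $\delta$. Matching mass within cells gives
$$
\mathbb E\eta^2\le\delta^2+C(\delta^{-d'}/K)^{1/2}.
$$
Take $\delta=K^{-1/(d'+4)}$ and $c=1/(2d'+8)$. By Markov's inequality, with probability at least $1-CK^{-c}$,
$$
\eta\le K^{-c}\le\tau^{c\gamma M}.
$$
Fix such a sample. The rest of the proof is deterministic.

**Step 1: times up to $\beta$.** Take an integer $N\ge2c\gamma M+2$, and let $X_t$ be given by Proposition B.2. Then $|\dot X+G(X)|\lesssim\tau^N$. Couple $X_0$ optimally with the initial state $Y_0$ of a uniformly chosen class, so that $\|Y_0-X_0\|=\eta$.

Choose $\gamma_2=\gamma_2(d)\ge\gamma_0$ so that $\|Y-X\|\le\tau^{\gamma_2}$ implies $\|U[Y]-U[X]\|_{C^3}\le\tau^2$. Consider the maximal initial subinterval of $[0,\beta]$ on which $\|Y_t-X_t\|\le\tau^{\gamma_2}$. On it,
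$$
\|U[Y_t]-U_t^*\|_{C^3}\lesssim\chi(t)+\tau^2 . \tag{B.11}
$$
Every class solves (B.1) with the fields $U[Y_t]$. So Lemma B.1(a) gives $V(Y_t)\lesssim\tau^2$ for $t\ge t_0:=2\tau\log\beta$. For such $t$ we also have $\chi(t)\lesssim\tau e^{-t/4}$.

We apply Lemma B.3(a) before $t_0$. After $t_0$ we apply Lemma B.3(b) with $\omega=C(e^{-t/4}+\tau)$, whose integral over $[0,\beta]$ is bounded. Grönwall's inequality gives
$$
\|Y_t-X_t\|\lesssim\beta^{2C_1}(\eta+\tau^{N-1})\lesssim\beta^{2C_1}\tau^{c\gamma M}.
$$
The exponent $C_1$ does not depend on $N$ or $M$. We may therefore fix $\gamma$ by
$$
c\gamma=2C_1+\gamma_2+2(3\gamma_1+4)+1 .
$$
Then $\|Y_t-X_t\|<\tau^{\gamma_2}$, so the subinterval is all of $[0,\beta]$.

At time $\beta$, the density $\rho_W$ of $X_\beta$ is within $C\tau^N$ of $1$, and the components of $X_\beta$ are within $C\tau^N$ of each other. On an enlarged probability space, there is thus $\xi\sim\sigma$ with $\|X_\beta-\bar\xi\|\lesssim\tau^{N/2}$. Put $L=10\beta^M\le\beta^{2M}$. Our choices give
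$$
\varepsilon_0:=\|Y_\beta-\bar\xi\|\le L^{-3\gamma_1-4}.
$$

**Step 2: times up to $t_*=e^{L/10}$.** Keep $\xi$ fixed, and define $\varepsilon(t)$, $D(t)$ and $F(t)$ as in Lemma B.4. Put $s=t-\beta$. Let $[\beta,t_1]\subseteq[\beta,t_*]$ be the maximal interval on which
$$
\varepsilon(t)\le L^{-\gamma_1},\qquad\int_\beta^tF\le L^{-\gamma_1-2}. \tag{B.12}
$$
On this interval $F\le1$, by the first estimate in the proof of Lemma B.4. Together with (B.11) and (B.12), this shows that Lemma B.1(a) applies to the fields $U[Y_t]$ on $[0,t_1]$, with $j=1$. Hence, for $t\in[\beta,t_1]$,
$$
\max_{k,i}|h_{k,i}(t)-w_k(t)|\lesssim\tau e^{-\beta s/2}+\int_\beta^te^{-\beta(t-t')/2}F(t')\,dt' . \tag{B.13}
$$
The right side is $\lesssim\tau$, so all of Lemma B.4 applies. Its integral is $\lesssim\tau^2$. Thus the function
$$
\omega(t)=2\beta\sup V(Y_t)+2\beta^{\gamma_1}F(t)
$$
has integral at most $1$ over $[\beta,t_1]$.

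We now use the standard Lyapunov function for convex gradient flows, $\Theta=\varepsilon^2+4(1+s)\mathcal E(Y_t)$. By Lemma 3.1, $\Theta\ge\varepsilon^2$. By (2) and Lemma B.4(b),
$$
\dot\Theta=-2\langle G(Y),Y-\bar\xi\rangle_{\mathbb E}+4\mathcal E-4(1+s)D^2\le\omega\Theta-4(1+s)D^2 .
$$
Parts (a) and (b) of Lemma B.4 also give $\Theta(\beta)\lesssim\beta^{\gamma_1}\varepsilon_0^2$. Therefore
$$
\Theta(t)+4\int_\beta^t(1+t'-\beta)D(t')^2\,dt'\le\varepsilon_1^2,\qquad\varepsilon_1:=L^{-2\gamma_1-4}. \tag{B.14}
$$
In particular $\varepsilon\le\varepsilon_1$. By Lemma B.4(c) and the Cauchy–Schwarz inequality,
$$
\int_\beta^{t_1}F\le L^{\gamma_1}\Big(\varepsilon_1\sqrt{\log t_*}+t_*e^{-L}\Big)\le L^{-\gamma_1-3}.
$$
Both inequalities in (B.12) are thus strict, and $t_1=t_*$.

**Step 3: the four claims.** Lemma B.1(a) now applies to the fields $U[Y_t]$ on $[0,t_*]$, with $j=1$. This gives Part 1.

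For a collapsed start, let $\Psi_t(x)$ be the weight component of the solution of (B.1) with these fields and initial state $\bar x$. The $C^1$ estimates of Lemma B.1(a) give Part 4.

For $t\ge2\beta$ we have $1+s\ge t/2$. Lemma 3.1 and (B.14) give
$$
\mathcal L-\min\mathcal L\le\frac{\mathcal E}n\le\frac{\varepsilon_1^2}{1+s}\le\frac1t .
$$
Insert Lemma B.4(c) into (B.13), and use the Cauchy–Schwarz inequality with (B.14):
$$
\max_{k,i}|h_{k,i}-w_k|\lesssim\tau e^{-\beta s/2}+L^{\gamma_1}\big(\varepsilon_1(1+s)^{-1/2}+e^{-L}\big).
$$
As $\tau\to0$, the right side is $o(t^{-1/2})$ uniformly on $[2\beta,t_*]$. This proves Part 2.

Finally, every vector has speed $\lesssim\beta\max_{k,i}|h_{k,i}-w_k|+F$. By (B.13), its path during $[2\beta,t_*]$ has length
$$
\lesssim e^{-\beta^2/2}+\int_\beta^{t_*}F=o(\tau^M).
$$
This proves Part 3. ∎

### B.7 Proofs of the corollaries

**Corollary 3.3.** The first statement follows from Part 1 of Theorem 3.2. For a collapsed start, Part 4 shows that $\Psi_t-T$ is $C\tau$-Lipschitz. So $\Psi_t$ is bi-Lipschitz with constant $2\Lambda$. It is also homotopic to the identity, so for $d=2$ it preserves cyclic order. ∎

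**Corollary 3.4.** The map $T\circ m$ is Lipschitz on the support of $\pi$ and pushes $\pi$ to $\sigma$. So the empirical measure of the points $T(m_k)$ is within $C\eta\le C\tau$ of $\sigma$. By Part 1, the same holds for the weights. An optimal coupling of two uniform $K$-point measures can be taken to be a permutation. Both bounds now follow from the triangle inequality. ∎

**Corollary 4.1.** Under $\dot z=-\nabla V$, the features remain equal, and all vectors stay on the geodesic joining $a_k$ to $w_k(0)$. By (A.1), the weight moves $n$ times as fast as the features. They therefore meet at angle $\vartheta_k/(n+1)$ from $a_k$, so $|m_k-a_k|=r_k$. Part 1 gives the stated bounds. ∎
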